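# A Short Proof of Duality in Convex Lagrange Problems for Arcs of Bounded Variation

Claude

*Autonomous unpublished manuscript*

## Introduction.

Rockafellar [1] proved a duality theorem for problems of Lagrange that are jointly convex in state and velocity, where both primal and dual arcs obey state constraints and may jump. It assumes that the constraint sets have interior points and upper semicontinuous closures, that the Hamiltonian is locally summable in time at interior points, and that some absolutely continuous arc of finite cost stays in the interior. It concludes, among other things, that the dual infimum is always attained and is conjugate to the primal infimum as a function of the endpoints. We give a short proof of the whole theorem under the same hypotheses. The known method obtains the dual arc as a multiplier and then computes its cost through the theory of conjugate integral functionals on spaces of continuous functions. We remove that computation. A positive weight is added to the perturbation parameters, and the multiplier of the weight is a measure that bounds the dual cost point by point.

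## 1. Convex Lagrange Problems and Their Duals.

Fix $T=[t_0,t_1]$ with $t_0<t_1$. Throughout, the Lagrangian
$$L:T\times R^n\times R^n\to R\cup\{+\infty\}$$
is a proper convex normal integrand. This means that each $L(t,\cdot,\cdot)$ is convex, lower semicontinuous and not identically $+\infty$, and that $L$ is measurable for the product of the Lebesgue sets in $T$ with the Borel sets in $R^{2n}$. The Hamiltonian and the dual Lagrangian are
$$H(t,x,p)=\sup_v\{p\cdot v-L(t,x,v)\},\tag{1.1}$$
$$M(t,p,s)=\sup_{x,v}\{s\cdot x+p\cdot v-L(t,x,v)\}=\sup_x\{s\cdot x+H(t,x,p)\}.\tag{1.2}$$
The function $H$ is concave in $x$ and convex in $p$. The function $M$ is again a proper convex normal integrand [3, Theorem 14.50], and its dual is $L$. The state constraints are the nonempty convex sets
$$X(t)=\{x\mid L(t,x,\cdot)\not\equiv+\infty\},\qquad P(t)=\{p\mid M(t,p,\cdot)\not\equiv+\infty\}.$$
The primal problem is to minimize $\int L(t,x,\dot x)\,dt$ with given endpoints, and the dual problem is the same with $M$. Both are extended to arcs of bounded variation in §2.

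The result to be proved is Theorem 3 of [1], stated below as Theorem 1. Its original proof perturbs the state by a continuous function and takes a subgradient of the optimal value. The longest part is the evaluation of the cost of that subgradient. This uses Michael's selection theorem, equivalence of saddle-functions, an auxiliary normal integrand, and two conjugacy theorems for integral functionals. The deeper of these is [4, Theorem 5], on spaces of continuous functions.

That conjugacy theorem was developed further by Bouchitté and Valadier [5] and by Perkkiö [6], [7]. The proofs in [6], [7] approximate measurable selections by continuous ones through the theorems of Lusin and Michael. Pennanen and Perkkiö [8] used [6] to obtain duality for Bolza problems under weaker continuity assumptions, with continuous dual arcs. There too, the dual cost is identified by the conjugacy theorem.

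None of this machinery is needed below. We perturb the perspective $\varphi L(t,x/\varphi,v/\varphi)$ in the weight $\varphi$ as well as in the state. Because $\varphi$ is an arbitrary positive continuous function, the subgradient inequality is an inequality between measures, and it remains only to compare densities.

Several ingredients are borrowed. The state perturbation, the use of a differential equation to bound the optimal value, and the idea of modifying $L$ when that value is $-\infty$ come from [1]. Propositions 1 and 2 are versions of Theorem 1 and Propositions 5–7 there, and are proved here in full. Perspectives are classical [2, §5], also in connection with functions of measures [9]. Partitions of unity and countable families of continuous selections are familiar from [5], [6]. The contribution of this paper is the use of the weight and its multiplier in §4.

We use finite-dimensional convex analysis [2], the Riesz and Radon–Nikodym theorems, the elementary theory of Lipschitz differential equations, and the following two textbook facts.

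**(A)** A convex function from a normed space to $[-\infty,+\infty]$ that is finite at a point and bounded above near it has a continuous subgradient there [10, Chapter I].

**(B)** If $G\subset T\times R^n$ is measurable for the product of the Lebesgue and Borel sets, its projection on $T$ is Lebesgue measurable, and on this projection there is a Lebesgue measurable function $v$ with $(t,v(t))\in G$ [11, Theorems III.22 and III.23].

The spaces of absolutely continuous, continuous and summable functions from $T$ to $R^n$ are denoted by $\mathcal A$, $\mathcal C$ and $\mathcal L^1$, and $\|\cdot\|$ is the supremum norm. An integral is $+\infty$ unless the positive part of its integrand is summable, and $\infty-\infty=+\infty$.

## 2. Arcs of Bounded Variation and the Basic Inequality.

An arc $x$ of bounded variation is given by an initial point $x(t_0)$ and an $R^n$-valued Borel measure $dx$ on $T$. These arcs form the space $\mathcal B\supset\mathcal A$. Put
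$$x_-(t)=x(t_0)+dx([t_0,t)),\qquad x_+(t)=x(t_0)+dx([t_0,t]),$$
and $x(t_1)=x_+(t_1)$, $\Delta x=x_+-x_-$. The functions $x_+$ and $x_-$ agree outside a countable set, and in Lebesgue integrals we write $x$ for either.

Abbreviate $x(t_1)\cdot p(t_1)-x(t_0)\cdot p(t_0)$ to $[x\cdot p]$. Splitting $T\times T$ along the diagonal and applying Fubini's theorem gives
$$[x\cdot p]=\int_T x_-\cdot dp+\int_T p_+\cdot dx=\int_T x_+\cdot dp+\int_T p_-\cdot dx.\tag{2.1}$$

The first regularity condition is:

**(S₁)** *The multifunctions $t\mapsto\operatorname{cl}X(t)$ and $t\mapsto\operatorname{cl}P(t)$ have closed graphs.*

Define
$$r_L(t,\xi)=\sup_{p\in P(t)}\xi\cdot p,\qquad r_M(t,\pi)=\sup_{x\in X(t)}\pi\cdot x.$$
For every $x\in X(t)$, $r_L(t,\cdot)$ is the recession function of $L(t,x,\cdot)$ [2, Theorems 8.5 and 13.3], and similarly for $r_M$. Under (S₁), $r_L$ is Borel measurable, since the supremum over $p\in\operatorname{cl}P(t)$ with $|p|\le N$ is upper semicontinuous in $(t,\xi)$ for each $N$. The same holds for $r_M$.

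Write $dx=\dot x\,dt+\xi\,d\theta$ and $dp=\dot p\,dt+\pi\,d\theta$, with $d\theta$ nonnegative and singular, and set
$$J_L(x)=\int L(t,x,\dot x)\,dt+\int r_L(t,\xi)\,d\theta,\qquad J_M(p)=\int M(t,p,\dot p)\,dt+\int r_M(t,\pi)\,d\theta .$$
By homogeneity these values do not depend on the choice of $d\theta$. Finitely many arcs can share one $d\theta$, so $J_L$ and $J_M$ are convex.

If $J_L(x)<+\infty$, then $x(t)\in X(t)$ a.e., and (S₁) gives
$$x_+(t)\in\operatorname{cl}X(t)\ \text{ for }t<t_1,\qquad x_-(t)\in\operatorname{cl}X(t)\ \text{ for }t>t_0.\tag{2.2}$$
The same applies to $p$ and $P$. We call the endpoints of $x$, or of $p$, *feasible* if they lie in
$$Q_L=\operatorname{cl}X(t_0)\times\operatorname{cl}X(t_1),\quad\text{respectively}\quad Q_M=\operatorname{cl}P(t_0)\times\operatorname{cl}P(t_1).$$

**Proposition 1.** *Assume* (S₁). *If $x,p\in\mathcal B$ and at least one of them has feasible endpoints, then $J_L(x)+J_M(p)\ge[x\cdot p]$.*

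**Proof.** By symmetry, let $x$ have feasible endpoints. We may suppose that both costs are less than $+\infty$. Let $(\hat x,\hat p)$ equal $(x_-,p_+)$ on $[t_0,t_1)$ and $(x_+,p_-)$ at $t_1$. By (2.2) and feasibility, $\hat x(t)\in\operatorname{cl}X(t)$ and $\hat p(t)\in\operatorname{cl}P(t)$ for all $t$. Since $x_-\cdot\Delta p+p_+\cdot\Delta x=x_+\cdot\Delta p+p_-\cdot\Delta x$, formula (2.1) gives
$$[x\cdot p]=\int(x\cdot\dot p+p\cdot\dot x)\,dt+\int(\hat x\cdot\pi+\hat p\cdot\xi)\,d\theta.$$
The first integrand is at most $L(t,x,\dot x)+M(t,p,\dot p)$, and the second is at most $r_M(t,\pi)+r_L(t,\xi)$. ∎

## 3. Consequences of the Regularity Conditions.

The other two conditions of [1] are:

**(S₂)** *$X(t)$ and $P(t)$ have nonempty interiors for every $t$.*

**(S₃)** *Whenever $\tau\in T$, $x\in\operatorname{int}X(\tau)$ and $p\in\operatorname{int}P(\tau)$, the function $H(\cdot,x,p)$ is summable on a neighborhood of $\tau$ in $T$.*

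Call a pair $(z,v)\in\mathcal C\times\mathcal L^1$ *admissible* if $\int L(t,z,v)\,dt<+\infty$. No relation between $z$ and $v$ is required. Let $Z$ be the set of first components of admissible pairs.

**Proposition 2.** *Assume* (S₁), (S₂) *and* (S₃). *Then these conditions also hold with $M$ in place of $L$. Moreover:*

(a) *If $t^*\in T$ and $x^*\in\operatorname{int}X(t^*)$, there is a Lipschitz function $z\in Z$ with $z(t^*)=x^*$.*

(b) *If $\bar x\in\mathcal C$ and $\bar x(t)\in\operatorname{int}X(t)$ for all $t$, then $\bar x+w\in Z$ for all sufficiently small $w\in R^n$.*

**Proof.** The function
$$\ell(t,x)=\inf_v\max\{|v|,L(t,x,v)\}$$
is convex in $x$. If $z\in\mathcal C$ and $\ell(t,z(t))\le k(t)$ a.e. with $k$ summable, then $z\in Z$. To see this, apply (B) to the set where $\max\{|v|,L(t,z(t),v)\}\le k(t)+1$.

Fix $\tau$, $x$, $p$ as in (S₃), and let $e_1,\dots,e_n$ be the coordinate vectors. For small $\delta>0$, condition (S₃) gives a neighborhood $I$ of $\tau$ on which one summable function $k$ bounds $|H(t,\cdot,\cdot)|$ at all the points
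$$(x,p),\qquad(x\pm\delta e_j,p),\qquad(x,p\pm\delta e_j).$$
Hence, for a.e. $t\in I$, the convex function $H(t,x,\cdot)$ has a subgradient $v$ at $p$, and $-H(t,\cdot,p)$ has a subgradient $s$ at $x$. They satisfy
$$|v\cdot e_j|\le 2k(t)/\delta,\qquad L(t,x,v)=p\cdot v-H(t,x,p),\qquad M(t,p,s)=s\cdot x+H(t,x,p).$$
The last equation and (1.2) show that the Hamiltonian of $M$, namely $\sup_{s'}\{x\cdot s'-M(t,p,s')\}$, equals $-H(t,x,p)$ a.e. on $I$. So (S₃) holds for $M$, while (S₁) and (S₂) are already symmetric. The first two relations show that
$$\ell(\cdot,x)\text{ has a summable majorant near }\tau\text{ whenever }x\in\operatorname{int}X(\tau).\tag{3.1}$$

For (a), choose for each $\tau$ a point $x_\tau\in\operatorname{int}X(\tau)$ and a relatively open neighborhood $I_\tau$ as in (3.1). Arrange that $x_{t^*}=x^*$ and that $t^*\notin I_\tau$ for $\tau\ne t^*$. Take a finite subcover and a subordinate Lipschitz partition of unity $(\psi_\tau)$. Then $z=\sum\psi_\tau x_\tau$ has $z(t^*)=x^*$, and $z\in Z$ by the convexity of $\ell(t,\cdot)$.

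For (b), given $\tau$, apply (3.1) to the vertices of a simplex in $\operatorname{int}X(\tau)$ that has $\bar x(\tau)$ in its interior. By convexity, one summable function bounds $\ell(t,\bar x(t)+w)$ for $t$ near $\tau$ and all small $w$. Finitely many such neighborhoods cover $T$. ∎

Applying (a) to $M$, we obtain a Lipschitz function $q$ and summable functions $s,\beta$ with $M(t,q,s)\le\beta$ a.e. Thus, for a.e. $t$,
$$L(t,x,v)\ge q(t)\cdot v+s(t)\cdot x-\beta(t)\quad\text{for all }x,v.\tag{3.2}$$
Also $q(t)\in\operatorname{cl}P(t)$ for all $t$ by (S₁), so $r_L(t,\xi)\ge q(t)\cdot\xi$. Consequently $L(t,z,v)$ is summable for every admissible pair, and $J_L$ never takes the value $-\infty$. By symmetry, neither does $J_M$.

## 4. Construction of the Dual Arc.

The remaining hypothesis is:

**(S₄)** *There is an arc $\bar x\in\mathcal A$ with $J_L(\bar x)<+\infty$ and $\bar x(t)\in\operatorname{int}X(t)$ for all $t$.*

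**Proposition 3.** *Assume* (S₁)–(S₄). *Let $p_0,p_1\in R^n$ satisfy*
$$\gamma:=\sup_{x\in\mathcal A}\{x(t_1)\cdot p_1-x(t_0)\cdot p_0-J_L(x)\}<+\infty.$$
*Then there is an arc $p\in\mathcal B$ with $p(t_0)=p_0$, $p(t_1)=p_1$ and $J_M(p)\le\gamma$.*

**Proof.** For continuous $\varphi:T\to R$ and $y\in\mathcal C$, define
$$F(\varphi,y)=\inf_{x\in\mathcal A}\Big\{x(t_0)\cdot p_0-x(t_1)\cdot p_1+\int\varphi\,L\Big(t,\frac{x+y}{\varphi},\frac{\dot x}{\varphi}\Big)dt\Big\}\tag{4.1}$$
if $\varphi>0$ on $T$, and $F(\varphi,y)=+\infty$ otherwise. The expression in braces is jointly convex and positively homogeneous in $(\varphi,y,x)$. Hence $F$ is convex and positively homogeneous. The value $F(1,0)=-\gamma$ is finite, by hypothesis and (S₄).

*Step 1: $F$ is bounded above near $(1,0)$.* Let $d_1,\dots,d_{2n}$ be the vectors $\pm e_j$. Proposition 2(b) gives $\varepsilon>0$ and admissible pairs $(\bar x+\varepsilon d_i,v_i)$. Put
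$$V(t,x)=\dot{\bar x}(t)+\frac1\varepsilon\sum_i\max\{0,\,d_i\cdot(x-\bar x(t))\}\,\big(v_i(t)-\dot{\bar x}(t)\big).$$
Then $V(t,\bar x(t))=\dot{\bar x}(t)$, and $V(t,\cdot)$ has a summable Lipschitz constant $\kappa(t)$. If $|x-\bar x(t)|\le\varepsilon/n$, the point $(x,V(t,x))$ is a convex combination of $(\bar x(t),\dot{\bar x}(t))$ and the points $(\bar x(t)+\varepsilon d_i,v_i(t))$. So there is a summable $\alpha\ge0$ such that, for a.e. $t$,
$$L(t,x,V(t,x))\le\alpha(t)\quad\text{whenever }|x-\bar x(t)|\le\varepsilon/n.\tag{4.2}$$

Given $\varphi>0$ and $y$, let $x\in\mathcal A$ solve the Lipschitz equation
$$\dot x=\varphi\,V\big(t,(x+y)/\varphi\big),\qquad x(t_0)=\bar x(t_0).$$
Then
$$|\dot x-\dot{\bar x}|\le|\varphi-1|\,|\dot{\bar x}|+\kappa\,|x+y-\varphi\bar x|,$$
and Gronwall's inequality gives $\|x-\bar x\|\le c\,(\|\varphi-1\|+\|y\|)$ for a constant $c$. For $(\varphi,y)$ near $(1,0)$, the function $(x+y)/\varphi$ therefore stays within $\varepsilon/n$ of $\bar x$. Using this $x$ in (4.1) and applying (4.2) gives the bound.

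*Step 2: an inequality between measures.* By (A), there is a continuous linear functional $\Lambda$ such that $F-\Lambda$ is minimized at $(1,0)$. By homogeneity the minimum is $0$. The Riesz theorem now gives a finite signed measure $d\mu$ and an arc $p\in\mathcal B$ with $p(t_0)=p_0$ such that
$$F(\varphi,y)\ge\Lambda(\varphi,y)=\int y\cdot dp-\int\varphi\,d\mu,\qquad\int d\mu=\gamma.\tag{4.3}$$

Take any admissible pair $(z,v)$, any continuous $\varphi>0$ and any $a\in R^n$. Let $x\in\mathcal A$ have $\dot x=\varphi v$ and $x(t_1)=a$, and let $y=\varphi z-x$. From (4.1) and (4.3),
$$x(t_0)\cdot p_0-a\cdot p_1+\int\varphi L(t,z,v)\,dt\ \ge\ \int(\varphi z-x)\cdot dp-\int\varphi\,d\mu.$$
Integrating $\int x\cdot dp$ by parts turns this into
$$\int\varphi\,z\cdot dp+\int\varphi\,\big(p\cdot v-L(t,z,v)\big)\,dt\ \le\ \int\varphi\,d\mu+a\cdot(p(t_1)-p_1).$$
Since $a$ is arbitrary, $p(t_1)=p_1$. Since $\varphi$ is arbitrary,
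$$z\cdot dp+\big(p\cdot v-L(t,z,v)\big)\,dt\ \le\ d\mu\quad\text{for every admissible }(z,v).\tag{4.4}$$

*Step 3: comparison of densities.* Write $dp=\dot p\,dt+\pi\,d\theta$ and $d\mu=m\,dt+\sigma\,d\theta$, with one nonnegative singular measure $d\theta$. For each admissible pair, (4.4) splits into
$$z\cdot\dot p+p\cdot v-L(t,z,v)\le m\ \ \text{a.e.},\qquad z\cdot\pi\le\sigma\ \ d\theta\text{-a.e.}\tag{4.5}$$

For each $z\in Z$, it follows that
$$z\cdot\dot p+H(t,z,p)\le m\quad\text{a.e.}\tag{4.6}$$
Indeed, let $G_N$ be the set of $(t,u)$ such that $|u|\le N$, $L(t,z(t),u)\le N$, and the first inequality in (4.5) fails at $t$ with $u$ in place of $v$. Start from an admissible pair $(z,v)$, and on the projection of $G_N$ replace $v$ by a selection given by (B). The pair stays admissible, so (4.5) forces that projection to be null. This holds for $N=1,2,\dots$, which proves (4.6).

Choose a sequence $(z_i)$ dense in $Z$, as is possible because $\mathcal C$ is separable. By Proposition 2(a), for every $t$, each nonempty open subset of $X(t)$ contains some $z_i(t)$. As $X(t)$ is convex with nonempty interior, (4.5) yields
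$$r_M(t,\pi(t))\le\sup_i z_i(t)\cdot\pi(t)\le\sigma(t)\quad d\theta\text{-a.e.}$$

Next fix a $t$ at which (4.6) holds for all the $z_i$. The convex function
$$g(x)=-x\cdot\dot p(t)-H(t,x,p(t))$$
has effective domain $X(t)$, so it is bounded above on some $n$-simplex $S$. Suppose $g(x)<-m(t)$ for some $x$. By convexity, $g<-m(t)$ throughout $(1-\lambda)x+\lambda S$ for small $\lambda>0$. This simplex contains some $z_i(t)$, contradicting (4.6). Hence, by (1.2),
$$M(t,p(t),\dot p(t))=-\inf g\le m(t)\quad\text{a.e.}$$

Adding the two estimates gives
$$J_M(p)\le\int m\,dt+\int\sigma\,d\theta=\int d\mu=\gamma.\qquad∎$$

Proposition 1 gives the reverse inequality. Thus the multiplier of the weight is exactly the dual cost measure: $d\mu=M(t,p,\dot p)\,dt+r_M(t,\pi)\,d\theta$.

## 5. Optimal Value Functions and Duality.

Let $f_L^{\mathcal A}(x_0,x_1)$ and $f_L^{\mathcal B}(x_0,x_1)$ be the infima of $J_L$ over the arcs in $\mathcal A$ and in $\mathcal B$, respectively, with endpoints $(x_0,x_1)$. Let $f_L$ equal $f_L^{\mathcal B}$ on $Q_L$ and $+\infty$ elsewhere. These functions are convex, and (2.2) gives
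$$f_L^{\mathcal A}\ge f_L\ge f_L^{\mathcal B}.$$
Define $f_M^{\mathcal A}$, $f_M^{\mathcal B}$ and $f_M$ in the same way. We write
$$f^{\#}(p_0,p_1)=\sup_{x_0,x_1}\{x_1\cdot p_1-x_0\cdot p_0-f(x_0,x_1)\},$$
which is the conjugate of $f$ up to the sign of $p_0$. As usual, "dom" is the effective domain and "ri" the relative interior.

**Theorem 1** ([1, Theorem 3]). *Assume* (S₁)–(S₄). *Then:*

(a) *$f_L=f_L^{\mathcal A}$ on $\operatorname{ri}\operatorname{dom}f_L$, and*
$$\operatorname{ri}\operatorname{dom}f_L=\operatorname{ri}\operatorname{dom}f_L^{\mathcal A}\subset\operatorname{dom}f_L^{\mathcal A}\subset\operatorname{dom}f_L.$$

(b) *For every $(p_0,p_1)$, some arc $p\in\mathcal B$ attains the infimum defining $f_M^{\mathcal B}(p_0,p_1)$.*

(c) *The functions $f_M$ and $f_M^{\mathcal B}$ are lower semicontinuous, and*
$$f_M^{\mathcal B}=f_L^{\#},\qquad f_M=(f_L^{\mathcal B})^{\#}.\tag{5.1}$$
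*For every $(p_0,p_1)$, with the minimum attained,*
$$f_M^{\mathcal B}(p_0,p_1)=\min_{p_0',p_1'}\{f_M(p_0',p_1')+r_M(t_0,p_0'-p_0)+r_M(t_1,p_1-p_1')\}.\tag{5.2}$$

**Theorem 1′** ([1, Theorem 3′]). *Assume* (S₁)–(S₃), *and let there be an arc $\bar p\in\mathcal A$ with $J_M(\bar p)<+\infty$ and $\bar p(t)\in\operatorname{int}P(t)$ for all $t$. Then* (a), (b) *and* (c) *hold with $L$ and $M$ interchanged.*

**Proofs.** By Proposition 2, Theorem 1′ is Theorem 1 applied to $M$. We prove Theorem 1.

*Part* (b). Proposition 3, the inequality $f_L^{\mathcal A}\ge f_L$ and Proposition 1 give, in turn,
$$f_M^{\mathcal B}\le(f_L^{\mathcal A})^{\#}\le f_L^{\#}\le f_M^{\mathcal B}.\tag{5.3}$$
So all three functions coincide. Where their value is finite, the arc of Proposition 3 attains it. Where it is $+\infty$, every arc with the given endpoints does.

*Part* (c). The first formula in (5.1) is contained in (5.3). It shows that $f_M^{\mathcal B}$ is lower semicontinuous, and then so is $f_M$, because $Q_M$ is closed.

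On $Q_M$, Proposition 1 gives
$$f_M\ge(f_L^{\mathcal B})^{\#}\ge f_L^{\#}=f_M.$$
If $p_1\notin\operatorname{cl}P(t_1)$, choose $\xi$ with $\xi\cdot p_1>r_L(t_1,\xi)$. Appending to $\bar x$ a jump $c\xi$ at $t_1$ and letting $c\to+\infty$ shows that $(f_L^{\mathcal B})^{\#}(p_0,p_1)=+\infty$. If $p_0\notin\operatorname{cl}P(t_0)$, argue in the same way with an initial jump from $\bar x(t_0)-c\xi$ to $\bar x(t_0)$. This proves the second formula.

For $(x_0,x_1)\in Q_L$ we have
$$x_1\cdot p_1-x_0\cdot p_0\le x_1\cdot p_1'-x_0\cdot p_0'+r_M(t_0,p_0'-p_0)+r_M(t_1,p_1-p_1').$$
Subtract $f_L(x_0,x_1)$ and take the supremum. Since $f_L^{\#}=f_M^{\mathcal B}\le f_M$, the left side of (5.2) is at most each of the expressions in braces.

If the left side is finite, take an optimal $p$ from (b) and delete its jumps at $t_0$ and $t_1$, keeping its values in between. The new arc $p'$ has endpoints $(p_0',p_1')=(p_+(t_0),p_-(t_1))$, which lie in $Q_M$ by (2.2). Moreover,
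$$J_M(p)=J_M(p')+r_M(t_0,p_0'-p_0)+r_M(t_1,p_1-p_1').$$
So this pair gives equality in (5.2).

*Part* (a). The inclusions are immediate. By (5.3), $f_L$ and $f_L^{\mathcal A}$ have the same conjugate, and by (S₄) neither is identically $+\infty$.

Suppose first that this conjugate is finite somewhere. Then both functions are proper and have the same closure [2, Theorem 12.2]. A proper convex function and its closure have the same relative interior of domain and agree on it [2, Theorem 7.4 and Corollary 7.4.1]. This gives (a).

Otherwise both functions are improper, and each equals $-\infty$ on the relative interior of its domain [2, Theorem 7.2]. We need only show that these relative interiors coincide. With $q,s,\beta$ from (3.2), put
$$k(t)=|s(t)-\dot q(t)|,\qquad L'(t,x,v)=L(t,x,v)+k(t)|x|,$$
taking $k=0$ on the null set where it is undefined. Passing from $L$ to $L'$ does not change $X(t)$, the recession function $r_L$ (hence $\operatorname{cl}P(t)$ and $\operatorname{int}P(t)$), or the set of arcs of finite cost. The Hamiltonian becomes $H-k(t)|x|$. Thus $L'$ satisfies (S₁)–(S₄), and $f_{L'}$, $f_{L'}^{\mathcal A}$ have the same domains as $f_L$, $f_L^{\mathcal A}$. By (3.2),
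$$J_{L'}(x)\ge\int(q\cdot\dot x+\dot q\cdot x-\beta)\,dt=[x\cdot q]-\int\beta\,dt\quad\text{for }x\in\mathcal A.$$
So the first case applies to $L'$, and the relative interiors coincide. ∎

The optimality criterion of [1] follows as well. Arcs $x,p\in\mathcal B$, decomposed as in §2, satisfy the *extended Hamiltonian condition* if:

(i) for a.e. $t$, $\dot x(t)$ is a subgradient of $H(t,x(t),\cdot)$ at $p(t)$, and $\dot p(t)$ is a subgradient of $-H(t,\cdot,p(t))$ at $x(t)$;

(ii) $x_\pm(t)\in\operatorname{cl}X(t)$ and $p_\pm(t)\in\operatorname{cl}P(t)$ for all $t$;

(iii) for $d\theta$-a.e. $t$, $\pi(t)$ is normal to $\operatorname{cl}X(t)$ at both $x_\pm(t)$, and $\xi(t)$ is normal to $\operatorname{cl}P(t)$ at both $p_\pm(t)$.

**Theorem 2** ([1, Theorem 4]). *Assume* (S₁)–(S₄), *and let $(x_0,x_1)$ belong to $Q_L\cap\operatorname{ri}\operatorname{dom}f_L^{\mathcal B}$, a set that contains $\operatorname{ri}\operatorname{dom}f_L$. An arc $x\in\mathcal B$ with these endpoints attains $f_L^{\mathcal B}(x_0,x_1)$ if and only if it satisfies the extended Hamiltonian condition with some $p\in\mathcal B$.*

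**Proof.** By (S₄), $\operatorname{int}Q_L$ meets $\operatorname{dom}f_L^{\mathcal B}$, and hence meets its relative interior. The stated inclusion follows from [2, Theorem 6.5].

Condition (i) is equivalent to
$$L(t,x,\dot x)+M(t,p,\dot p)=x\cdot\dot p+p\cdot\dot x\quad\text{a.e.}$$
[2, Theorem 37.5]. Given (ii), condition (iii) says that $r_M(t,\pi)=x_\pm\cdot\pi$ and $r_L(t,\xi)=p_\pm\cdot\xi$ hold $d\theta$-a.e. In each of these equations, "$\ge$" is automatic under (ii). By (2.2) and the two forms of (2.1), conditions (i)–(iii) therefore hold exactly when both arcs have feasible endpoints and
$$J_L(x)+J_M(p)=[x\cdot p].\tag{5.4}$$
In that case $x$ is optimal by Proposition 1.

Conversely, let $x$ be optimal. Then $f_L^{\mathcal B}(x_0,x_1)=J_L(x)$ is finite. Since $(x_0,x_1)$ is in the relative interior of the domain, $f_L^{\mathcal B}$ is proper and has a subgradient $(-p_0,p_1)$ there [2, Theorems 7.2 and 23.4]. By (5.1),
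$$f_M(p_0,p_1)=x_1\cdot p_1-x_0\cdot p_0-J_L(x)<+\infty.$$
Hence $(p_0,p_1)\in Q_M$, and the arc supplied by Theorem 1(b) satisfies (5.4). ∎
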